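# Learning Closed Sets in Artinian Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $A$-r.e. closed sets of an $A$-r.e. matroid are known to be behaviourally correctly learnable iff they satisfy the ascending chain condition. This paper proves the dual theorem. For every oracle $A$, they satisfy the descending chain condition iff an unrelativised learner can learn them confidently and partially with semantic convergence. The same condition governs syntactic convergence when the r.e. closed sets lie in a uniformly recursive family. Every well-founded recursive bounded lattice arises from a learnable matroid, and learnability is $\Pi^1_1$-complete. For vector spaces, syntactic learnability means finite dimension over a finite field but is $\Pi^1_1$-complete over an infinite one. In contrast, no algebraic condition characterises learnability from recursive texts.

## 1 Introduction

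One aim in studying the learnability of algebraic objects is to match learning criteria with structural properties. Stephan and Ventsov [18] did this for ideals of rings and Harizanov and Stephan [8] for vector spaces. Gao, Stephan, Wu and Yamamoto [5] proved that the $A$-r.e. closed sets of an $A$-r.e. matroid are behaviourally correctly learnable iff the matroid is Noetherian. They then asked what can be learnt beyond the Noetherian case.

Partial learning does not discriminate between r.e. matroids, since it succeeds on all r.e. sets [13]. Two criteria considered in [5] do discriminate: confident partial learning and behaviourally correct learning from recursive texts. For both, [5] gives sufficient conditions and counterexamples but no characterisation. Later work compared confident partial learning with other criteria [4, 6] and studied families of sets closed under r.e. equivalence relations [1]. The present work determines the algebraic content of the two criteria.

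(a) Confident partial learning corresponds to the descending chain condition. With semantic convergence, this holds for all oracles and all matroids, and the learner needs no oracle (Theorem 6). With syntactic convergence, it holds if the learner may use $A'$. It also holds for recursive learners if the r.e. closed sets lie in a uniformly recursive family (Theorem 10).

(b) The learnable matroids go far beyond the Noetherian ones. They realise exactly those recursive bounded lattices which are well-founded, and their index set is $\Pi^1_1$-complete (Corollaries 13 and 14). For vector spaces, syntactic learnability depends on whether the field is finite (Corollaries 11 and 17).

(c) Learnability from recursive texts has no algebraic characterisation. Neither has syntactic confident partial learnability, if uniform recursiveness is weakened to recursiveness (Corollary 20).

Background on recursion theory and matroids can be found in the books of Rogers [16] and Oxley [14]. The halting problem is denoted by $K$, the symbol $\subset$ means proper inclusion, and the pairing function satisfies $x,y\le\langle x,y\rangle$.

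**Definition 1 (Metakides and Nerode [10]).** A matroid $(\mathbb N,\Phi)$ is given by a closure operator $\Phi$ on $\mathbb N$ such that

- $\Phi(S)$ is the union of the sets $\Phi(D)$ with $D\subseteq S$ finite;
- $a\in\Phi(S\cup\{b\})-\Phi(S)$ implies $b\in\Phi(S\cup\{a\})$.

It is *$A$-r.e.* iff the relation $x\in\Phi(D)$, for finite $D$, is $A$-r.e. The class of its $A$-r.e. closed sets is $C^A_\Phi$; the superscript is omitted for $A=\emptyset$.

**Remark 2.** A matroid is *Noetherian* iff it has finite dimension, or equivalently, iff $C^A_\Phi$ has no infinite ascending chain. Call $C^A_\Phi$ *Artinian* iff it has no infinite descending chain. As $C^A_\Phi$ is closed under finite intersections, every set $X$ then has a least superset $\widehat X$ in $C^A_\Phi$.

An infinite independent set $\{x_0,x_1,\ldots\}$ yields the descending chain of the sets $\Phi(\{x_n,x_{n+1},\ldots\})$. So the two chain conditions are equivalent for the class of all closed sets. For $C^A_\Phi$ they can differ only if no infinite independent set is $A$-r.e.

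The following fact will be needed:

$$\text{If } L_0\supset L_1\supset\dots\supset L_m \text{ are closed and } L_0\subseteq\Phi(L_m\cup D), \text{ then } |D|\ge m.\tag{1}$$

Indeed, elements $x_i\in L_i-L_{i+1}$ for $i<m$ are independent in the matroid $S\mapsto\Phi(L_m\cup S)$, and there they lie in the closure of $D$.

By (1), the almost Noetherian matroids of [5] have Artinian classes. In such a matroid, an infinite descending chain would have a subchain $L_i=\Phi(E\cup D_i)$ with $E$ fixed and all $D_i$ finite. Then $L_0\subseteq\Phi(L_m\cup D_0)$ would hold for all $m$.

**Example 3.** There is a non-Noetherian r.e. matroid such that, whenever $K\not\le_T A$, the class $C^A_\Phi$ consists of $\mathbb N$ and finite sets.

Let $k_0,k_1,\ldots$ be a recursive one-one enumeration of $K$. Let $t_0<t_1<\dots$ list the infinite co-r.e. set $Z=\{t:\forall u>t\,[k_u>k_t]\}$. As $k_{t_n}\ge n$, any upper bound on $t_n$ allows one to decide whether $n\in K$.

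Take the transversal matroid of the intervals $[t_n,\infty)$. By König's Theorem, a finite set $D$ has rank $\min_y(|Z\cap[0,y)|+|D\cap[y,\infty)|)$. Adding $x\notin D$ preserves the rank iff the minimum is attained above $x$. Hence, for $x\notin D$,

$$x\in\Phi(D)\iff\exists z>x\ \forall y\le x\ \big[\,|Z\cap[y,z)|\le|D\cap[y,z)|\,\big].$$

This condition is r.e. Taking $y=0$ shows that $\Phi(D)$ is finite, so the dimension is infinite.

Now let $L$ be closed and $x\notin L$. The formula gives $|L\cap[0,z)|\le x+|Z\cap[0,z)|$ for all $z$. So among any $x+n+1$ elements of $L$, one is at least $t_n$. If $L$ is infinite and $A$-r.e., then $K\le_T A$.

## 2 Confident Partial Learning

Following Gold [7], a *text* for $X$ is an infinite sequence $T$ of numbers and pause symbols such that $\mathrm{range}(T)$, the set of numbers in it, is $X$. Its prefix of length $n$ is $T[n]$. The set of finite sequences over $X$ and the pause symbol is $X^*$.

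A learner $M$ maps finite sequences to indices, and on $T$ it outputs $M(T[0]),M(T[1]),\ldots$ in turn. Indices refer to the standard numbering $W^A_0,W^A_1,\ldots$, into which every uniformly $A$-r.e. family translates recursively. Learners are recursive unless stated otherwise.

**Definition 4.** A learner *singles out the index* $e$ on $T$ iff $e$ is the unique index which it outputs infinitely often on $T$. It *singles out the set* $L$ on $T$ iff $L$ is the unique set which it conjectures infinitely often on $T$, with whatever indices.

- A *confident partial learner* for $C$ singles out an index on every text. On the texts for any $L\in C$, this is an index of $L$.
- A *confident behaviourally correct partial learner* for $C$ singles out a set on every text. On the texts for any $L\in C$, this set is $L$.

The first, syntactic, notion is that of [5, Definition 9]. The second adds confidence to the semantic notion of [5, Remark 10].

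**Remark 5.** Let the *label* of a hypothesis be the index for learners of the first kind, and the conjectured set for those of the second kind. Let $M$ be a learner of either kind for $C$, not necessarily recursive. Let $L,H\in C$ be distinct, let $\sigma\in(L\cap H)^*$ and let $\ell$ be a label. Then there are $G\in\{L,H\}$ and a proper extension $\tau\in G^*$ of $\sigma$ such that no $M(\tau\eta)$ with $\eta\in G^*$ has label $\ell$.

Otherwise one could, for both choices of $G$, alternate between appending the next element of $G$ and extending within $G^*$ until $\ell$ occurs. So $\ell$ would occur infinitely often on texts for both sets, which is impossible. This is a form of the locking sequence argument [2; 5, Remark 11].

The next theorem is the main result.

**Theorem 6.** *For every oracle $A$ and every $A$-r.e. matroid $(\mathbb N,\Phi)$, the following statements are equivalent.*

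1. *$C^A_\Phi$ is Artinian;*
2. *$C^A_\Phi$ has a recursive confident behaviourally correct partial learner;*
3. *$C^A_\Phi$ has an $A'$-recursive confident partial learner;*
4. *$C^A_\Phi$ has a learner of one of these two kinds relative to some oracle.*

*The learners in 2 and 3 can be chosen to identify $\widehat X$ on every text for every set $X$.*

**Proof.** Each of 2 and 3 implies 4. Three further implications are shown.

First, 1 implies 3. The sets $V_j=\Phi(W^A_j)$ list $C^A_\Phi$ and are uniformly $A'$-recursive. There is a recursive $g$ with $W^A_{g(j)}=V_j$. At step $s=\langle j,t\rangle$ on a text $T$ for $X$, let $D=\mathrm{range}(T[s])$ and let $n$ count the earlier steps at which $j$ qualified. Now $j$ *qualifies* iff

- each $V_i$ with $i<j$ differs from $V_j$ below $s$;
- $D\subseteq V_j$;
- $D\not\subseteq V_i$ for all $i,x\le n$ with $x\in V_j-V_i$.

The learner $M$ outputs $g(j)$ if $j$ qualifies and an index of $D\cup\{s\}$ otherwise.

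Suppose $j$ qualifies infinitely often. Then $j$ is the least index of $V_j$, the set $V_j$ contains $X$, and every $V_i$ containing $X$ contains $V_j$. So $j$ is the least index of $\widehat X$. Conversely, this index qualifies infinitely often, because for fixed $n$ it meets the three conditions at all large steps $\langle j,t\rangle$.

Only least indices ever qualify, and a given set has the form $D\cup\{s\}$ for only finitely many $s$. Hence $M$ singles out an index of $\widehat X$, and it also singles out the set $\widehat X$.

Second, 1 implies 2. Take the learner $M$ just defined. By the Limit Lemma, $M(\sigma)=\lim_t f(\sigma,t)$ for an $A$-recursive $f$. Call $t$ *right for* $\sigma$ iff it is the least stage from which $f(\sigma,\cdot)$ is constant. Not being right is an $A$-r.e. condition.

Let $U_{\sigma,t}$ enumerate $W^A_{f(\sigma,t)}$ until $t$ is found not to be right for $\sigma$. If this happens, it adds the number $\langle|\sigma|,t\rangle$ and stops. These sets are uniformly $A$-r.e. So a recursive learner can output an index of $U_{T[n],t}$ at step $\langle n,t\rangle$.

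The steps with a right $t$ reproduce the conjecture of $M$ on $T[n]$ exactly once for each $n$. At any other step $s$, the conjecture is a finite set containing $s$, so no set occurs at infinitely many of those steps. Thus the new learner singles out $\widehat X$.

Third, 4 implies 1. Let $M$ be a learner as in 4, and let $\ell_0,\ell_1,\ldots$ list all labels. Assume that $L_0\supset L_1\supset\dots$ is a chain in $C^A_\Phi$. Let $\mathcal H\subseteq C^A_\Phi$ consist of the sets $\Phi(L_n\cup D)$ with $D$ finite.

For $H=\Phi(L_n\cup D)$ and finite $E\subseteq H$, put $H'=\Phi(L_{n+|E|+1}\cup E)$. By (1), $L_n\not\subseteq H'$. Hence $H'\in\mathcal H$ and $E\subseteq H'\subset H$.

Start with $H_0=L_0$ and the empty sequence $\sigma_0$. Given $H_e\in\mathcal H$ and $\sigma_e\in H_e^*$, choose $H'\in\mathcal H$ with $\mathrm{range}(\sigma_e)\subseteq H'\subset H_e$. Remark 5 gives $H_{e+1}\in\{H_e,H'\}$ and a proper extension $\sigma_{e+1}\in H_{e+1}^*$ of $\sigma_e$ such that $\ell_e$ occurs on no extension of $\sigma_{e+1}$ within $H_{e+1}^*$.

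Since $H_0\supseteq H_1\supseteq\dots$, the text $\lim_e\sigma_e$ stays inside every $H_e$. Every label therefore occurs only finitely often on it. This contradicts confidence. ∎

**Corollary 7.** *There is a non-Noetherian r.e. matroid with $C^A_\Phi$ confidently partially learnable iff $K\not\le_T A$.*

**Proof.** If $K\le_T A$, then every non-Noetherian r.e. matroid has an infinite $A$-recursive independent set, so $C^A_\Phi$ is not Artinian.

Otherwise use Example 3 with the learner of [5, Remark 15]. It outputs a fixed index of $\mathbb N$ after each new datum and a canonical index of the observed data at all other steps. ∎

## 3 Recursive Learners and Recursive Closed Sets

From now on $A=\emptyset$, and "confidently partially learnable" refers to a recursive learner which singles out an index. Such a learner forces the r.e. closed sets to be recursive.

**Remark 8.** If $H\in C_\Phi$, $D$ is finite and $\Phi(H\cup D)$ is $B$-recursive, then $H$ is $B$-recursive. By induction it suffices to treat $D=\{a\}$ with $a\notin H$. The exchange axiom gives

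$$x\notin H\iff x\notin\Phi(H\cup\{a\})\ \vee\ a\in\Phi(H\cup\{x\}),$$

so the complement of $H$ is $B$-r.e.

**Theorem 9.** *Let $(\mathbb N,\Phi)$ be an r.e. matroid. If $C_\Phi$ has a $B$-recursive confident partial learner, then every member of $C_\Phi$ is $B$-recursive.*

**Proof.** Let $M$ be the learner and assume that $L\in C_\Phi$ is not $B$-recursive. One builds sets $H_e=\Phi(L\cup D_e)$, with $D_e$ finite, and sequences $\sigma_e\in H_e^*$ such that $M(\sigma_e\eta)\ge e$ for all $\eta\in H_e^*$. Start with $H_0=L$ and $\sigma_0$ empty.

Given $H_e$ and $\sigma_e$, the set

$$S=\{x:\exists\eta\in\Phi(H_e\cup\{x\})^*\,[M(\sigma_e\eta)<e]\}$$

is $B$-r.e. and disjoint from $H_e$. By Remark 8, $H_e$ is not $B$-recursive, so there is an $x\notin H_e\cup S$. Apply Remark 5 to the sets $H_e$ and $\Phi(H_e\cup\{x\})$, the sequence $\sigma_e$ and the label $e$. The resulting set and sequence serve as $H_{e+1}$ and $\sigma_{e+1}$.

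On the text $\lim_e\sigma_e$, the outputs between $\sigma_e$ and $\sigma_{e+1}$ are at least $e$. So no index is output infinitely often, a contradiction. ∎

A learner $M$ is *consistent* iff $\mathrm{range}(\sigma)\subseteq W_{M(\sigma)}$ for all $\sigma$. Gao, Stephan and Zilles [6] proved that a class is consistently partially learnable iff it is contained in a uniformly recursive family.

**Theorem 10.** *For an r.e. matroid, $C_\Phi$ has a consistent confident partial learner iff it is Artinian and contained in a uniformly recursive family. If $C_\Phi$ is contained in such a family, then it is confidently partially learnable iff it is Artinian.*

**Proof.** Necessity follows from Theorem 6 and [6].

For sufficiency, let $V_0,V_1,\ldots$ be a uniformly recursive family containing $C_\Phi$. The set $I$ of all $i$ such that $V_i$ is not closed is r.e. Run the first learner from Theorem 6 on this family, with two changes at step $s$. No $j\in I_s$ qualifies, and the third condition ignores all $i\in I_s$.

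The closed sets among the $V_i$ are exactly the members of $C_\Phi$. So again $j$ qualifies infinitely often iff it is the least index of $\widehat X$. The learner is recursive, and each conjecture contains the data. ∎

For a recursive field $F$, let $V$ be the space of finite linear combinations of basis vectors $e_0,e_1,\ldots$ over $F$. It is identified with $\mathbb N$ through an effective one-one list $v_0,v_1,\ldots$ of its vectors. Write $\mathrm{sp}(S)$ for the span of $S$. An r.e. subspace $Q$ gives the r.e. matroid $\Phi_Q(S)=Q+\mathrm{sp}(S)$, whose r.e. closed sets are the r.e. superspaces of $Q$.

**Corollary 11.** *Let $\Phi$ be the closure under an r.e. equivalence relation, or let $\Phi=\Phi_Q$ over a finite field. Then $C_\Phi$ is confidently partially learnable iff the matroid is Noetherian.*

**Proof.** Noetherian r.e. matroids are learnable by [5, Corollary 14]. Conversely, if $C_\Phi$ is learnable, then it is Artinian and consists of recursive sets.

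If an equivalence relation had infinitely many recursive classes, removing them one by one from $\mathbb N$ would give a descending chain in $C_\Phi$.

Over a finite field, $x\in Q+\mathrm{sp}(D)$ is decidable because $Q$ is recursive and $\mathrm{sp}(D)$ is finite. Infinite dimension would thus give an infinite r.e. independent set, and again a descending chain. ∎

## 4 The Lattices of Learnable Matroids

Let $C^*_\Phi$ be $C_\Phi$ modulo finite differences, ordered by inclusion modulo finite sets. A matroid is *binary* iff it is represented by vectors over the field with two elements.

Throughout this section and the next, $(P,\sqsubseteq)$ is a recursive partial order on a subset of $\mathbb N$, with least element $\bot$ and greatest element $\top\ne\bot$. Fix a recursive $\pi:\mathbb N\to P-\{\bot\}$ taking each value infinitely often, and put

$$L_a=\{x:\pi(x)\sqsubseteq a\}.$$

Then $L_\bot=\emptyset$ and $L_\top=\mathbb N$. The difference $L_a-L_b$ is empty if $a\sqsubseteq b$ and infinite otherwise. If $c$ is the meet of $a$ and $b$, then $L_c=L_a\cap L_b$.

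The next construction imposes one relation per requirement and makes the relations rapidly larger. Myasnikov and Osin [11] used this idea to build algorithmically finite groups.

**Theorem 12.** *From $P$ one can effectively construct a binary r.e. matroid such that $a\mapsto\Phi(L_a)$ embeds $P$ into $C^*_\Phi$. If $P$ is a well-founded lattice, then this map is an isomorphism and $C_\Phi$ is confidently partially learnable.*

**Proof.** Let $m_k=k+1+\sum_{j<k}((j+1)m_j+1)$. For each $k=\langle i,a,n\rangle$ with $a\in P$ and $n\in L_a$, search for a set $E\subseteq(W_i\cap L_a)-\{n\}$ such that

- $|E|\le(k+1)m_k$;
- $|E-L_b|\ge m_k$ for all $b\in P$ with $b\le k$ and $a\not\sqsubseteq b$.

For the first such $E$ found, let $R_k=E\cup\{n\}$. If none is found, $R_k$ is undefined.

View finite sets as vectors over the field with two elements, and let $Q$ be the span of the defined $R_k$. Represent $x$ by the vector $\{x\}$ modulo $Q$. This gives the binary r.e. matroid

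$$\Phi(S)=S\cup\{x:\exists R\in Q\,[R-S=\{x\}]\}.$$

First it is shown that $\Phi(L_b\cup D)-L_b$ is finite for all $b\in P$ and finite $D$. Let $R\in Q$ satisfy $R-(L_b\cup D)=\{x\}$, and write $R$ as a sum of sets $R_j$ with distinct indices. Dropping the summands inside $L_b$ does not change $R-L_b$, so assume that there are none.

Let $k=\langle i,a,n\rangle$ be the largest index in the sum. Since $R_k\subseteq L_a$ and $R_k\not\subseteq L_b$, one has $a\not\sqsubseteq b$. If $k\ge b$, then

$$|D|+1\ \ge\ |R-L_b|\ \ge\ m_k-\sum_{j<k}((j+1)m_j+1)\ =\ k+1.$$

Hence $x$ lies in one of the finitely many sets $R_j$ with $j\le\max\{b,|D|\}$, as claimed. In particular $\Phi(L_b)$ is a finite variant of $L_b$, which gives the embedding.

Now let $P$ be a well-founded lattice and let $H=W_i$ be closed. The elements $a$ with $H-L_a$ finite include $\top$ and are closed under meets, so there is a least such $a$. If $a\not\sqsubseteq b$, then $H-L_b$ is infinite, and so is $(H\cap L_a)-L_b$.

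Thus the search for $k=\langle i,a,n\rangle$ succeeds for every $n\in L_a$: one picks $m_k$ elements for each of at most $k+1$ values of $b$. It follows that $n\in\Phi(E)\subseteq H$. So $H=L_a\cup D$ for a finite $D$, and the embedding is onto.

The sets $L_a\cup D$ form a uniformly recursive family. Along a descending chain in $C_\Phi$, the element $a$ cannot increase, so it becomes constant. After that the finite set $H-L_a$ can shrink only finitely often. Hence $C_\Phi$ is Artinian and Theorem 10 applies. ∎

**Corollary 13.** *A recursive bounded lattice with at least two elements is isomorphic to $C^*_\Phi$ for an r.e. matroid with $C_\Phi$ confidently partially learnable iff it is well-founded.*

**Proof.** Sufficiency is Theorem 12. Conversely, let $H_0,H_1,\ldots$ represent an infinite descending chain in $C^*_\Phi$. Then the sets $H_0\cap\dots\cap H_n$ form such a chain in $C_\Phi$, and Theorem 6 excludes a learner. ∎

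**Corollary 14.** *The set of indices of r.e. matroids with $C_\Phi$ learnable is $\Pi^1_1$-complete for each criterion in Definition 4.*

**Proof.** Learnability says that some index of a learner satisfies an arithmetical condition on all texts. This is $\Pi^1_1$.

For each $\Pi^1_1$ set $S$ there are uniformly recursive linear orders $P_x$ such that $P_x$ is a well-order iff $x\in S$ [16]. Add endpoints and apply Theorem 12. If $x\in S$, the class is Artinian and learnable under both criteria. If $x\notin S$, it has an infinite descending chain and is learnable under neither. ∎

## 5 Vector Spaces over Infinite Fields

Kalantari and Retzlaff [9] constructed *supermaximal* subspaces. These are the r.e. subspaces $Q$ of infinite codimension whose r.e. superspaces other than $V$ have finite dimension over $Q$. Over infinite fields they can be recursive as sets [15]; see also Shore [17] on controlling dependence. Nerode and Smith [12] realised finite distributive lattices by r.e. superspaces, and further results of this type are surveyed in [3].

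The constructions below use the standard preservation device of this area. What learning requires in addition is one uniformly recursive family containing all r.e. superspaces. Let $U_i=\mathrm{sp}(W_i)$ and $U_{i,s}=\mathrm{sp}(W_{i,s})$.

**Remark 15.** Let $F$ be infinite. Suppose a subspace $U$ has dimension at least $2$ modulo each of the subspaces $X_1,\ldots,X_r$, and let $Z\subseteq V$ be finite. Then every coset $y+U$ contains a vector $w$ outside all spaces $X_l+\mathrm{sp}(z)$ with $z\in Z$. The reason is that each of these spaces meets $y+U$ in a proper, possibly empty, affine subspace, and finitely many of those cannot cover it.

By the exchange axiom, $Z\cap(X+\mathrm{sp}(w))=Z\cap X$ then holds for every subspace $X$ of any $X_l$.

**Theorem 16.** *Let $F$ be an infinite recursive field and let $P$ be linearly ordered. One can effectively construct an r.e. subspace $Q$ whose r.e. superspaces are confidently partially learnable iff $P$ is a well-order. If $P$ has two elements, then $Q$ is supermaximal.*

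**Proof.** Let $S_a=\mathrm{sp}\{e_n:n\in L_a\}$. List all pairs $(b_j,D_j)$ of an element of $P$ and a finite set of vectors, and put $Y_j=S_{b_j}+\mathrm{sp}(D_j)$. The space $Q$ is the union of finite-dimensional spaces $Q_s$, with $Q_0=\{0\}$.

At stage $s=\langle k,t\rangle$, first compute a finite set $Z_s$ containing

- all earlier sets $Z_u$ and the vectors $v_0,\ldots,v_s$;
- a vector of $S_c-(Y_j+Q_s)$ for all $j,c\le s$ with $c\in P$ and $b_j\sqsubset c$.

Suppose that $k=\langle i,a,n\rangle$ with $a\in P$ and $n\in L_a$, and that $k$ has not yet acted. Let $U=U_{i,s}\cap S_a$. Then $k$ *acts* if $U$ has dimension at least $2$ modulo each $Y_j+Q_s$ with $j\le k$ and $b_j\sqsubset a$. In that case choose $w\in e_n+U$ by Remark 15 for these spaces and $Z_s$, and let $Q_{s+1}=Q_s+\mathrm{sp}(w)$. In all other cases let $Q_{s+1}=Q_s$. Every test is effective, because the $S_a$ are spanned by uniformly recursive sets of basis vectors.

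An action of $k$ brings no new member of $Z_s$ into $Y_j+Q_s$ for $j\le k$. For $b_j\sqsubset a$ this is Remark 15, and otherwise $w\in S_a\subseteq Y_j$. So if no $k<j$ acts from stage $t$ on, then

$$Z_s\cap(Y_j+Q)=Z_s\cap(Y_j+Q_s)\quad\text{for all } s\ge t.$$

This has two consequences. First, every $Y_j+Q$ belongs to the uniformly recursive family of the sets $\{v_x:v_x\in Y_j+Q_{\max\{x,t\}}\}$, indexed by $j$ and $t$. Second, $S_c\not\subseteq Y_j+Q$ whenever $b_j\sqsubset c$. In particular $Q$ has infinite codimension. Also, an infinite descending chain in $P$ gives one among the spaces $S_a+Q$, which rules out learning.

Now let $P$ be a well-order and let $H=U_i\supseteq Q$. Take the least $a$ such that $H$ has finite dimension modulo $S_a+Q$. Then

$$H\cap(S_a+Q)=(H\cap S_a)+Q$$

has finite codimension in $H$. By the minimality of $a$, the space $H\cap S_a$ has infinite dimension modulo $Y_j+Q$ whenever $b_j\sqsubset a$. Hence every $\langle i,a,n\rangle$ with $n\in L_a$ acts, and so $e_n\in H$.

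Thus $H$ is a finite-dimensional extension of $S_a+Q$, and it has the form $Y_j+Q$. Along a descending chain, $a$ becomes constant, and then the dimension over $S_a+Q$ can drop only finitely often. So Theorem 10 gives a learner. For $P=\{\bot,\top\}$, the description of $H$ says that $Q$ is supermaximal. ∎

The argument for Corollary 14 now gives the counterpart of Corollary 11.

**Corollary 17.** *Over every infinite recursive field, the set of indices of r.e. subspaces whose r.e. superspaces are confidently partially learnable is $\Pi^1_1$-complete.*

## 6 The Limits of Algebraic Characterisations

One might hope that the necessary conditions of Theorems 6 and 9 are jointly sufficient. The next result shows that they are not.

**Theorem 18.** *Over every infinite recursive field there is a supermaximal subspace $Q$ whose r.e. superspaces are all recursive but are not confidently partially learnable.*

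**Proof.** Again $Q$ is the union of finite-dimensional spaces $Q_s$, with $Q_0=\{0\}$. Put $B_{m,s}=Q_s+\mathrm{sp}(b_{1,s},\ldots,b_{m,s})$, where $b_{m+1,s}$ is the first vector outside $B_{m,s}$. Note that $v_x\in B_{m,s}$ for $x<m$.

Call $w$ *$k$-safe* at stage $s$ iff $w\notin B_{k,s}+\mathrm{sp}(v_x)$ for all $x\le s$. Adding $w$ to $Q_s$ has the following effects.

- (i) If $w$ is $k$-safe, then $b_1,\ldots,b_k$ do not move, and no $v_x$ with $x\le s$ enters a $B_j$ with $j\le k$. This follows from the exchange axiom.
- (ii) If $w\notin B_{m,s}$, then $b_1,\ldots,b_m$ do not move, and no $v_x$ with $x<m$ enters any $B_j$. This holds because $B_{m,s}\cap(B_{j,s}+\mathrm{sp}(w))=B_{j,s}$ for $j\le m$.

Stage $s=\langle k,t\rangle$ belongs to $k$. An even $k=2\langle i,n\rangle$ acts at most once. It does so when $U_{i,s}$ has dimension at least $2$ modulo $B_{k,s}$, by adding a $k$-safe vector from $e_n+U_{i,s}$.

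Assign effectively to each odd $k$ a triple $(M,e,\sigma)$ of a possibly partial learner, an index and a sequence, using each triple infinitely often. The number $k$ keeps a sequence $\rho_k$. It is set to $\sigma$ at the start and whenever one of $b_1,\ldots,b_{k+2}$ moves. At a stage $s$ belonging to $k$, let $n$ count the earlier actions of $k$ and put

$$U=\mathrm{sp}(\mathrm{range}(\sigma)\cup\{b_{k+1,s},b_{k+2,s}\}),\qquad m=k+2+n+\max(\mathrm{range}(\sigma)\cup\{0\}).$$

Then $U\subseteq B_{m,s}$. Now $k$ acts if there is a proper extension $\tau$ of $\rho_k$, with code at most $s$, such that

- $M(\tau)=e$ within $s$ steps;
- $\tau$ contains all $v_x\in Q_s+U$ with $x<n$;
- $(Q_s+U+\mathrm{sp}(\mathrm{range}(\tau)))\cap B_{m,s}=Q_s+U$.

It chooses a basis $y_1,\ldots,y_r$ of $\mathrm{sp}(\mathrm{range}(\tau))$ modulo $Q_s+U$. For $l=1,\ldots,r$ in turn, it adds a vector from $y_l+U$ which is $k$-safe for the current spaces. Then it sets $\rho_k=\tau$.

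By the third condition, the added vectors are independent modulo $B_{m,s}$, so (ii) applies to each. Hence $U$ keeps dimension at least $2$ modulo $B_k$, and the safe vectors exist by Remark 15. After the action, $\mathrm{range}(\rho_k)\subseteq Q_{s+1}+U$.

First, $Q$ is supermaximal. Actions of numbers $k\ge j$ do not move $b_1,\ldots,b_j$, by (i). Only finitely many actions of each $k<j$ can move them, by (ii). So the limits $b_j$ and $B_j$ exist, and the $b_j$ form a basis of $V$ modulo $Q$. If $U_i\supseteq Q$ has infinite dimension over $Q$, then every $2\langle i,n\rangle$ acts and $U_i=V$.

Second, each $B_j$ is recursive. Fix a stage after which $b_1,\ldots,b_j$ are constant and all $k<j$ with finitely many actions have stopped. Given $x$, wait for a later stage $s\ge x$ by which all other $k<j$ have acted more than $x$ times. By (i) and (ii), $v_x\in B_j$ iff $v_x\in B_{j,s}$. Every finite-dimensional extension of $Q$ lies in some $B_j$, so it is recursive by Remark 8.

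Third, assume that $M$ is a confident partial learner for the class. Write $[\tau]$ for $Q+\mathrm{sp}(\mathrm{range}(\tau))$. A *condition* is a pair $(\sigma,h)$ with $[\sigma]\subseteq B_h$. A sequence $\tau$ *obeys* it iff $\tau$ extends $\sigma$ and $[\tau]\cap B_h=[\sigma]$.

It is claimed that for each condition $(\sigma,h)$ and each $e$ there is a condition $(\sigma',h')$, with $\sigma'$ properly extending $\sigma$, such that every $\tau$ obeying $(\sigma',h')$ obeys $(\sigma,h)$ and satisfies $M(\tau)\ne e$.

Take two odd numbers $k\ge h$ assigned to $(M,e,\sigma)$. They give two different spaces $H_k=[\sigma]+\mathrm{sp}(b_{k+1},b_{k+2})$. If $k$ acts infinitely often, then $\rho_k$ converges to a text for $H_k$ on which $M$ outputs $e$ infinitely often. So one of the two numbers, say $k$, acts only finitely often. Let $\rho_k,n,m$ be its final values.

Put $h'=m$. Let $\sigma'\in H_k^*$ properly extend $\rho_k$ and contain $b_{k+1}$, $b_{k+2}$ and all $v_x\in H_k$ with $x<n$. Then $[\sigma']=H_k\subseteq B_m$.

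If $\tau$ obeys $(\sigma',m)$, then $[\tau]\cap B_h=H_k\cap B_h=[\sigma]$, so $\tau$ obeys $(\sigma,h)$. For large $s$, the spaces $Q_s$ and $Q$ agree on the span of $\mathrm{range}(\tau)\cup\{b_1,\ldots,b_m\}$. So $\tau$ eventually meets the second and third requirements for an action of $k$. As $k$ never acts again, $M(\tau)\ne e$. This proves the claim.

Start from the empty sequence and $h=0$, and apply the claim for $e=0,1,\ldots$ in turn. The sequences converge to a text. Each of the conditions is obeyed by all the later sequences, and hence by almost all prefixes of this text. So every index is output only finitely often, a contradiction. ∎

The last theorem concerns the question in [5, Section 2] of which r.e. matroids are behaviourally correctly learnable from recursive texts. Here almost all conjectures must be correct on each recursive text for a member of the class.

**Theorem 19.** *There is an r.e. equivalence relation with infinitely many classes whose r.e. closed sets are exactly the unions of finitely or cofinitely many classes, and these sets are not behaviourally correctly learnable from recursive texts.*

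**Proof.** Let $M_0,M_1,\ldots$ list the partial-recursive learners. Start with equality, and let $E_{0,s},E_{1,s},\ldots$ be the classes at stage $s$, ordered by their minima. Each $k$ keeps a sequence $\rho_k$, initially empty. At stage $s=\langle k,t\rangle$, let $n$ count the earlier steps (b) for $k$ and do the following.

- (a) If some $W_{i,s}$ with $i\le k$ misses $E_{k,s}$ but meets an $E_{l,s}$ with $l>k$, merge these two classes.
- (b) Otherwise look for $l>k+n$ and a proper extension $\tau$ of $\rho_k$ with code at most $s$. The sequence $\tau$ must avoid $E_{k,s}\cup E_{l,s}$ and contain all $x<n$ outside $E_{k,s}$. Furthermore, $M_k(\tau)$ must halt within $s$ steps and $W_{M_k(\tau),s}$ must meet $E_{l,s}$. If such $l,\tau$ exist, merge $E_{k,s}$ with $E_{l,s}$ and set $\rho_k=\tau$.

Whenever the $j$-th class changes other than by (b) for $j$, reset $\rho_j$ to the empty sequence.

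By induction on $k$, step (a) occurs finitely often for $k$, and $\rho_k$ is reset finitely often. Indeed, steps for larger numbers do not affect the $k$-th class. Steps for smaller numbers affect it only if $l\le k$, which happens finitely often. Afterwards the class only grows, and each $i\le k$ causes at most one step (a).

So the classes have limits $E_0,E_1,\ldots$, which partition $\mathbb N$. By (a), a set $W_i$ meeting infinitely many classes meets every $E_k$ with $k\ge i$. It remains to show that each $E_k$ is recursive and that $M_k$ fails on $\mathbb N-E_k$.

If (b) occurs infinitely often for $k$, then $\rho_k$ converges to a recursive text for $\mathbb N-E_k$. Hence $E_k$ is recursive. On this text, infinitely many conjectures of $M_k$ meet $E_k$.

If (b) occurs finitely often for $k$, then $E_k$ is finite. Extend the final $\rho_k$ to a recursive text for $\mathbb N-E_k$. If $M_k$ were correct on a sufficiently long prefix $\tau$, then any $l>k+n$ with $E_l\cap\mathrm{range}(\tau)=\emptyset$ would cause another step (b). So $M_k$ fails in this case too. ∎

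Call two r.e. matroids *algebraically alike* iff some permutation of $\mathbb N$ is an isomorphism between them and maps the r.e. closed sets of one onto those of the other. No condition on the abstract structure $(\mathbb N,\Phi,C_\Phi)$ can separate such matroids.

**Corollary 20.** *For each of the following criteria there are two algebraically alike r.e. matroids, with all r.e. closed sets recursive, of which exactly one is learnable:*

- *confident partial learning;*
- *behaviourally correct learning from recursive texts.*

**Proof.** For the first criterion, take the supermaximal spaces of Theorems 16 and 18. Both have infinite codimension. Both also have infinite dimension, since otherwise the matroid would have an infinite r.e. independent set. A linear automorphism of $V$ mapping one space onto the other is as required.

For the second criterion, [5, Example 6] gives a learnable r.e. equivalence relation whose classes are finite and whose r.e. closed sets are finite or cofinite. In this relation and in that of Theorem 19, replace each class $E$ by $E\times\mathbb N$. Texts and indices translate effectively in both directions, so learnability is unchanged. Both relations now have infinitely many classes, all infinite, and the r.e. closed sets of each are the unions of finitely or cofinitely many classes. Any permutation matching the classes is as required. ∎
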